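\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\alg}[1]{{\sf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\rm F}}
\newcommand{\AM}{A_{\rm M}}
\newcommand{\BM}{B_{\rm M}}
\newcommand{\NB}{N_{\rm B}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
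\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\title{\bf One Recursion Suffices: A Short Proof of \\ Local Convergence for Basis Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qian, Islamov, Safaryan and Richt\'arik showed that their compressed Newton method \alg{BL1} converges locally at linear and superlinear rates that do not depend on the condition number. We give a short, self-contained proof of this result, with the same hypotheses and with equal or better constants. The proof rests on a change of variables. After one sequence is shifted by one round, the gradient estimator cancels and \alg{BL1} becomes a Newton step taken from an occasionally refreshed point. This removes the case analysis of the original proof. It also puts \alg{BL1} in the same form as the partial participation method \alg{BL2}, so one argument proves the theorems for both. The argument applies to \alg{BL3} as well, where two of the original statements need a correction.
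\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x) := \avg f_i(x),
\end{equation}
in which the twice differentiable loss $f_i$ is known only to device $i\in[n]:=\{1,\dots,n\}$. The average $f$ is $\mu$-strongly convex, and $x^*$ is its minimizer.

To run Newton's method on \eqref{eq:problem}, each device would have to send a $d\times d$ matrix in each round. The {\em Basis Learn} methods of \citet{BL} instead expand each local Hessian in a fixed basis and send compressed corrections to its coefficients. Their main result concerns \alg{BL1}, which also compresses the model and skips gradients at random. It has three parts: a linear rate, a superlinear rate, and conditions that keep the iterates in the region where the rates hold (their Theorems 4.9--4.11).\footnote{All statements and theorem numbers attributed to \citet{BL} refer to the arXiv version of November 2021.} They treat the same three questions separately for two methods with partial participation, \alg{BL2} (Theorems 4.12--4.14) and \alg{BL3} (Theorems 5.4--5.6). Our aim is to simplify this theory without weakening it.

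\subsection{Local analyses of Newton-type methods}

Tracking the error of the iterate together with the error of a Hessian estimate is a classical technique; see \citet{BDM}. For finite sums, \citet{SN} gave a very short analysis of \alg{Stochastic Newton}, which expands each $f_i$ around its own stale point. Their method uses exact Hessians and no compression. We use their error identity, with estimated Hessians in place of exact ones.

Compressed Hessian learning was developed in \alg{Newton Learn} \citep{NL} and \alg{FedNL} \citep{FedNL}. The latter has one variant for bidirectional compression and another for partial participation, each with its own theorem, and Basis Learn keeps this division. \citet{BL} point out that \alg{BL2} is modelled on \alg{Stochastic Newton}, but they analyze \alg{BL1} through its gradient estimator.

Later work has widened the scope of the theory. \alg{Newton-3PC} \citep{N3PC} admits a larger class of compressors. Its bidirectional variant retains the gradient estimator and uses a Lyapunov function with three terms, and partial participation is again a separate extension. \citet{BKTR} obtain global rates and local superlinear convergence for a different, regularized method that receives exact gradients in every round. The simplest earlier proof that we know of the theorems considered here is the original one.

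\section{Motivation and Contributions}\label{sec:motivation}

We look at one round of \alg{BL1} in three ways. The server holds a Hessian estimate $\mG^k\succeq\mu\mI$, whose construction can wait until Section~\ref{sec:main}.

\subsection{The original form}

The method starts from $x^0=z^0=w^0$ and $\xi^0=1$. For $k\ge1$ the coins $\xi^k$ are independent Bernoulli$(p)$ variables, where $p\in(0,1]$. Round $k$ sets
\begin{equation}\label{eq:orig1}
(w^{k+1},g^k)=
\begin{cases}
\big(z^k,\ \nabla f(z^k)\big) & \text{if } \xi^k=1,\\
\big(w^k,\ \mG^k(z^k-w^k)+\nabla f(w^k)\big) & \text{if } \xi^k=0,
\end{cases}
\end{equation}
and then, with a compressor $\cQ^k$ and a stepsize $\eta$,
\begin{equation}\label{eq:orig2}
x^{k+1}=z^k-(\mG^k)^{-1}g^k,\qquad z^{k+1}=z^k+\eta\,\cQ^k(x^{k+1}-z^k).
\end{equation}
The original proof bounds $\|x^{k+1}-x^*\|$ once for each value of $\xi^k$. It then carries both bounds through the rate calculation and through a four-part invariance lemma.

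\subsection{Eliminating the gradient estimator}

Both lines of \eqref{eq:orig1} say that $g^k=\mG^k(z^k-w^{k+1})+\nabla f(w^{k+1})$. When this is substituted in \eqref{eq:orig2}, the point $z^k$ cancels. In terms of the {\em anchor} $y^k:=w^{k+1}$, what remains is
\begin{equation}\label{eq:anchor}
x^{k+1}=y^k-(\mG^k)^{-1}\nabla f(y^k).
\end{equation}
This cancellation also occurs inside the original estimate for $\xi^k=0$. Performing it before any estimate is made leaves a single Newton step to analyze.

\subsection{Moving the coin to the end of the round}

The anchors satisfy $y^0=x^0$, and $y^{k+1}$ equals $z^{k+1}$ if $\xi^{k+1}=1$ and $y^k$ otherwise. If we count $\xi^{k+1}$ as part of round $k$, the method reads as follows.

\begin{quote}
{\em Take a Newton step from the anchor, move the model towards the result by a compressed step, and with probability $p$ copy the new model to the anchor.}
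\end{quote}

This is also what \alg{BL2} and \alg{BL3} do on each participating device. The three methods therefore need only one convergence argument. Table~\ref{tab:compare} shows what is saved.

\begin{table}[t]
\centering
\caption{Structure of the original proof and of the present one.}\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
 & Original, & Original, & Here, \\
 & \alg{BL1} alone & all methods & all methods\\
\hline
Estimates that split on $\xi^k$ & 3 & 3 & 0\\
Compression lemmas & 2 (proofs cited) & 3 (proofs cited) & 1 (proved)\\
Four-part invariance lemmas & 1 & 3 & 0\\
Separate rate and locality proofs & 3 & 9 & 3\\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

\paragraph{(1) A short proof at full strength.} We derive the three theorems on \alg{BL1} from one inequality for a compressed step and one for a Newton step. Both inequalities are proved here. The neighborhoods are exactly the original ones, and the superlinear rate is slightly better.

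\paragraph{(2) Partial participation from the same argument.} The participation probability enters only as a factor in a scalar recursion. The same proofs therefore give the three theorems on \alg{BL2}.

\paragraph{(3) A correction for \alg{BL3}.} One more estimate of the Newton step extends the proofs to \alg{BL3}. Here the largest Hessian error over the devices matters, and an example shows that the original rate theorems, which use the average error, fail as stated.

\section{Vector and Matrix Compression}

Let $V$ be $\R^d$ with the Euclidean norm or $\R^{d\times d}$ with the Frobenius norm. A random map $\cC:V\to V$ is {\em unbiased} with parameter $\omega\ge0$ if $\E\,\cC(v)=v$ and $\E\|\cC(v)\|^2\le(\omega+1)\|v\|^2$ for all $v$. It is a {\em contraction} with parameter $\delta\in(0,1]$ if $\E\|\cC(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. We say that $\cC$, used with stepsize $\alpha$, has {\em type}
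\[
(A,B):=\begin{cases}
(\alpha,\alpha) & \text{if $\cC$ is unbiased and } 0<\alpha\le\frac1{\omega+1},\\[2pt]
\left(\frac\delta4,\ \frac6\delta-\frac72\right) & \text{if $\cC$ is a contraction and } \alpha=1.
\end{cases}
\]
In both cases $0<A\le\min\{1,B\}$. The next inequality is due to \citet[Lemma B.1]{FedNL}. We prove it in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:comp}
If $(\cC,\alpha)$ has type $(A,B)$, then for all $u,v,v^*\in V$,
\[
\E\|u+\alpha\,\cC(v-u)-v^*\|^2\le(1-A)\|u-v^*\|^2+B\|v-v^*\|^2 .
\]
\end{lemma}

Outside this lemma and its proof, $\|\cdot\|$ applied to a matrix is the spectral norm.

\section{Basis Learning in $\R^{d\times d}$}\label{sec:main}

Device $i$ has a basis $\{\mB_i^{jl}\}_{j,l\in[d]}$ of $\R^{d\times d}$. We write $h^i(\mM)$ for the coefficient matrix of $\mM$, so that $\mM=\sum_{jl}h^i(\mM)_{jl}\mB_i^{jl}$. The device keeps an estimate $\mL_i^k$ of $\mL_i^*:=h^i(\nabla^2f_i(x^*))$, which defines
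\[
\mH_i^k:=\sum_{jl}(\mL_i^k)_{jl}\mB_i^{jl},\qquad \mH^k:=\avg\mH_i^k .
\]
Let $[\cdot]_\mu$ be the Frobenius projection onto the symmetric matrices $\succeq\mu\mI$, and let $[\mM]_s:=(\mM+\mM^\top)/2$.

Algorithm~\ref{alg:main} gives the iterates of the methods, omitting the messages that implement them. For each fixed device, the set $S^k$, the two compressors and the coin are drawn independently of one another and of earlier rounds. Different devices may share their randomness.

\begin{algorithm}[h]
\caption{Basis Learn in anchored form (round $k$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} stepsizes $\alpha,\eta$; probabilities $p,q\in(0,1]$
\STATE {\bf Initialization:} $y_i^0=z_i^0=x^0\in\R^d$ and $\mL_i^0\in\R^{d\times d}$
\STATE $x^{k+1}=\big(\sum_i\mG_i^k\big)^{-1}\sum_i\big(\mG_i^ky_i^k-\nabla f_i(y_i^k)\big)$
\STATE Draw $S^k\subseteq[n]$ with $\mathbb{P}[i\in S^k]=q$ for every $i$
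\FOR{$i\in S^k$}
\STATE $z_i^{k+1}=z_i^k+\eta\,\cQ_i^k(x^{k+1}-z_i^k)$
\STATE $y_i^{k+1}=z_i^{k+1}$ with probability $p$, and $y_i^{k+1}=y_i^k$ otherwise
\STATE $\mL_i^{k+1}=\mL_i^k+\alpha\,\cC_i^k\big(h^i(\nabla^2f_i(\hat z_i^k))-\mL_i^k\big)$
\ENDFOR
\STATE Devices outside $S^k$ keep $z_i$, $y_i$ and $\mL_i$
\end{algorithmic}
\end{algorithm}

The two methods correspond to the following choices.
\begin{itemize}
\item \alg{BL1} has $q=1$, $\hat z_i^k=z_i^k$ and $\mG_i^k=\mG^k:=[\mH^k]_\mu$. All devices share the coin and the compressor $\cQ^k$. By Section~\ref{sec:motivation}, this is \eqref{eq:orig1}--\eqref{eq:orig2} with $z_i^k=z^k$ and $y_i^k=y^k=w^{k+1}$.
\item \alg{BL2} has $q=\tau/n$, where $\tau$ is the expected number of participants, $\hat z_i^k=z_i^{k+1}$, and $\mG_i^k=[\mH_i^k]_s+l_i^k\mI$ with $l_i^k:=\|[\mH_i^k]_s-\nabla^2f_i(z_i^k)\|_\F$. \citet{BL} write $w_i^k$ for $y_i^k$ and $g_i^k$ for $\mG_i^ky_i^k-\nabla f_i(y_i^k)$.
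\end{itemize}

\begin{assumption}\label{as:Q}
All pairs $(\cQ_i^k,\eta)$ have type $(\AM,\BM)$.
\end{assumption}

\begin{assumption}\label{as:C}
All pairs $(\cC_i^k,\alpha)$ have type $(A,B)$.
\end{assumption}

\begin{assumption}\label{as:f}
There are positive constants $H,H_1,M_1,M_2,R$ such that the following holds for every $i$. The map $\nabla^2f_i$ is $H$-Lipschitz in the spectral norm and $H_1$-Lipschitz in the Frobenius norm. The map $h^i\circ\nabla^2f_i$ is $M_1$-Lipschitz in the Frobenius norm, and each of its entries is $M_2$-Lipschitz. Also $\|\mB_i^{jl}\|_\F\le R$ for all $j,l$. In the case of \alg{BL2}, $f_i$ is $\mu$-strongly convex.
\end{assumption}

We measure the errors by
\begin{gather*}
\cX^k:=\|x^k-x^*\|^2,\qquad \cY^k:=\avg\|y_i^k-x^*\|^2,\qquad \cZ^k:=\avg\|z_i^k-x^*\|^2,\\
\cH_i^k:=\|\mL_i^k-\mL_i^*\|_\F^2,\qquad \cH^k:=\avg\cH_i^k .
\end{gather*}
Let $\NB=1$ if every basis is orthogonal and $\NB=d^2$ otherwise. The choice of $\mG_i^k$ enters the theory only through the two numbers
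\begin{equation}\label{eq:ab}
(a,b):=\begin{cases}
\left(\frac{H^2}{2\mu^2},\ \frac{2\NB R^2}{\mu^2}\right) & \text{for \alg{BL1}},\\[6pt]
\left(\frac{3H^2+12H_1^2}{4\mu^2},\ \frac{12\NB R^2}{\mu^2}\right) & \text{for \alg{BL2}}.
\end{cases}
\end{equation}
For both methods, the locality hypothesis of \citet{BL} is that, almost surely and for every $k$,
\begin{equation}\label{eq:loc}
\max_{i\in[n],\ t\le k}\|z_i^t-x^*\|^2\le r_z:=\frac{\AM}{8a\BM},\qquad \cH^k\le r_L:=\frac{\AM}{8b\BM}.
\end{equation}
For \alg{BL1}, for instance, $r_z=\frac{\AM\mu^2}{4H^2\BM}$ and $r_L=\frac{\AM\mu^2}{16\NB R^2\BM}$.

\begin{lemma}[Newton step]\label{lem:newton}
Under Assumption~\ref{as:f}, both methods satisfy
\begin{equation}\label{eq:newton}
\cX^{k+1}\le\big(a\max\{\cY^k,\cZ^k\}+b\,\cH^k\big)\,\cY^k .
\end{equation}
In particular, if \eqref{eq:loc} holds in round $k$, then
\begin{equation}\label{eq:quarter}
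\BM\cX^{k+1}\le\tfrac{\AM}{4}\,\cY^k .
\end{equation}
\end{lemma}

The original linear rates are stated for the Lyapunov functions
\[
\Phi^k:=\begin{cases}
\|z^k-x^*\|^2+\frac{\AM(1-p)}{2p}\|w^k-x^*\|^2 & \text{for \alg{BL1}},\\[3pt]
\cY^k+\frac{2p}{\AM}(1-q\AM)\cZ^k & \text{for \alg{BL2}}.
\end{cases}
\]

\begin{theorem}[Linear convergence of \alg{BL1} and \alg{BL2}]\label{th:linear}
Suppose that Assumptions~\ref{as:Q} and~\ref{as:f} are satisfied and that \eqref{eq:loc} holds for all $k$. Put $\rho:=1-\frac q2\min\{\AM,p\}$. Then for all $k\ge0$,
\[
\E[\Phi^k]\le\rho^k\Phi^0\qquad\text{and}\qquad\E[\cZ^k]\le\rho^k\cZ^0 .
\]
\end{theorem}

The first inequality is the content of Theorems 4.9 and 4.12 of \citet{BL}.\footnote{In the original proof of Theorem 4.12, the recursion for the anchors replaces the expectation of $\|z_i^{k+1}-x^*\|^2$ given $i\in S^k$ by the expectation without this condition. The two can differ when $\tau<n$. Our proof avoids this step and confirms the theorem as stated.} The second is a by-product of our proof. For the superlinear rate we also keep their Lyapunov function, $\Psi^k:=\cH^k+\lambda\cX^k$ with $\lambda:=4BM_1^2/\AM$.

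\begin{theorem}[Superlinear convergence of \alg{BL1} and \alg{BL2}]\label{th:super}
In the setting of Theorem~\ref{th:linear}, suppose also that Assumption~\ref{as:C} is satisfied, that $p=q=\eta=1$, and that every $\cQ_i^k$ is the identity. Put $\theta:=1-\min\{A,\frac12\}$. Then for all $k\ge0$, with the convention $0/0=0$,
\[
\E[\Psi^k]\le\theta^k\Psi^0\qquad\text{and}\qquad
\E\left[\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\right]\le\theta^k\max\left\{\frac a\lambda,\ b\right\}\Psi^0 .
\]
\end{theorem}

Theorems 4.10 and 4.13 of \citet{BL} have the sum $a/\lambda+b$ in place of the maximum. In place of $\theta$ they have $1-\min\{A,\AM/4\}$ and $1-\min\{A,\AM/2\}$, respectively. Both follow, since $\AM\le1$.

It remains to obtain \eqref{eq:loc} from conditions on the starting point.

\begin{theorem}[Locality]\label{th:local}
Suppose that Assumption~\ref{as:f} is satisfied.
\begin{itemize}
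\item[(i)] Suppose that, for all $i$ and $k$, each coordinate of $z_i^k$ is a convex combination of the corresponding coordinates of $x^0,\dots,x^k$, and each entry of $\mL_i^k$ is a convex combination of the corresponding entries of $h^i(\nabla^2f_i(z_i^t))$, $t\le k$. If
\[
\cX^0\le r_1:=\min\left\{\frac1{8ad^2},\ \frac1{8bd^4M_2^2}\right\},
\]
then $\|z_i^k-x^*\|^2\le dr_1$ and $\cH_i^k\le\frac1{8bd}$ for all $i$ and $k$.
\item[(ii)] Suppose that Assumptions~\ref{as:Q} and~\ref{as:C} are satisfied by deterministic compressors, and that
\[
\cX^0\le r_2:=\min\left\{r_z,\ \frac{A\,r_L}{BM_1^2}\right\}.
\]
Suppose also that $\cH^0\le r_L$ for \alg{BL1}, or $\max_i\cH_i^0\le r_L$ for \alg{BL2}. Then this last bound holds in every round, and $\|z_i^k-x^*\|^2\le r_2$ for all $i$ and $k$.
\end{itemize}
\end{theorem}

Substituting \eqref{eq:ab} gives Theorems 4.11 and 4.14 of \citet{BL}. The conclusion of (ii) implies \eqref{eq:loc}. So does the conclusion of (i) when the model compressors are unbiased, because then $\AM=\BM$.

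\section{Basis Learning in ${\cal S}^d$}

The method \alg{BL3} uses a basis $\{\mB_i^{jl}\}_{j\ge l}$ of the space ${\cal S}^d$ of symmetric matrices, with every $\mB_i^{jl}\succeq0$. Set $\mB_i^{lj}:=\mB_i^{jl}$ and split each off-diagonal coefficient equally between positions $(j,l)$ and $(l,j)$. Then $\mM=\sum_{jl}h^i(\mM)_{jl}\mB_i^{jl}$ again holds for $\mM\in{\cal S}^d$. (For this $h^i$, the constants $M_1,M_2$ are called $M_4,M_5$ in the original.)

Apart from the basis, \alg{BL3} differs from \alg{BL2} only in $\mG_i^k$. Given $c>0$, let $\gamma_i^k:=\max\{c,\max_{jl}|(\mL_i^k)_{jl}|\}$ and $m_{ijl}^k:=(\mL_i^k)_{jl}+2\gamma_i^k$. Then
\begin{equation}\label{eq:G3}
\mG_i^k:=\sum_{jl}\big(\beta^km_{ijl}^k-2\gamma_i^k\big)\mB_i^{jl},\qquad
\beta^k:=\max_{i,j,l}\frac{h^i(\nabla^2f_i(s_i^k))_{jl}+2\gamma_i^k}{m_{ijl}^k}.
\end{equation}
In Option 1, $s_i^k$ is the model that device $i$ held just before it last participated, or $x^0$ if it has not yet participated. In Option 2, $s_i^k=z_i^k$.

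\begin{assumption}\label{as:3}
Assumption~\ref{as:f} holds as for \alg{BL2} (the constant $H_1$ is not used), and $|(\mL_i^k)_{jl}|\le M_3$ for all $i,j,l,k$.
\end{assumption}

With $\Gamma:=M_3+2\max\{c,M_3\}$, define
\[
c_1:=\frac{4d^4R^2M_2^2\Gamma^2}{c^2},\qquad c_2:=2d^2R^2\left(1+\frac{2d^2\Gamma^2}{c^2}\right),\qquad
(a,b):=\left(\frac{H^2+4c_1}{2\mu^2},\ \frac{2c_2}{\mu^2}\right).
\]

\begin{theorem}[Convergence of \alg{BL3}]\label{th:BL3}
With Assumption~\ref{as:3} in place of Assumption~\ref{as:f}, Theorem~\ref{th:local} holds for \alg{BL3} as it does for \alg{BL2}. So do Theorems~\ref{th:linear} and~\ref{th:super}, after two changes. The hypothesis \eqref{eq:loc} is imposed with $\max_i\cH_i^k$ in place of $\cH^k$, and the bound on the ratio becomes
\[
\E\left[\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}\right]\le\left(\frac{H^2\theta^k+4c_1\theta^{k'}}{2\mu^2\lambda}+nb\,\theta^k\right)\Psi^0,
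\]
where $k'=\max\{k-1,0\}$ for Option 1 and $k'=k$ for Option 2.
\end{theorem}

Thus Theorem 5.6 of \citet{BL} holds unchanged, and it already supplies the stronger form of \eqref{eq:loc}. Their Theorems 5.4 and 5.5 assume a bound only on the average $\cH^k$, and the latter has no factor $n$. These two statements cannot be recovered, because one device can inflate the common multiplier $\beta^k$.

\begin{example}
Let $d=1$, $f_i(x)=x^2/2$ and $\mB_i^{11}=1$. Use identity compressors and $c=p=q=\alpha=\eta=1$. Start from $\mL_1^0=-1$ and $\mL_i^0=1$ for $i\ge2$. We may take $A,B,\AM,\BM,\mu,H,R,M_1,M_2,M_3$ all equal to $1$, so $a,b,r_z,r_L$ do not depend on $n$.

Here $\gamma_i^0=1$ and $\beta^0=3$, so $\mG_1^0=1$ and $\mG_i^0=7$ for $i\ge2$. For $n\ge2$ this gives
\[
x^1=\left(1-\frac1{7-6/n}\right)x^0,\qquad \cX^1\ge\frac9{16}\cX^0 .
\]
Moreover $\cH^0=4/n$, $\cH^k=0$ for $k\ge1$, and $x^k=0$ for $k\ge2$. Hence \eqref{eq:loc} holds for all $k$ when $n$ is large and $x^0\neq0$ is small. The original Theorem 5.4 would then give $\cX^1\le\frac12\cX^0$. The original Theorem 5.5 would bound $\cX^1/\cX^0$ by a fixed multiple of $\Psi^0=4/n+4\cX^0$, which can be made arbitrarily small.
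\end{example}

\section{Extensions}

The proofs of Theorems~\ref{th:linear}--\ref{th:local} use the matrices $\mG_i^k$ only through \eqref{eq:newton}. To analyze another rule for building positive definite estimates from the learned coefficients, it is therefore enough to verify this one deterministic inequality for some $(a,b)$. The factors $\rho$ and $\theta$ stay the same, and $(a,b)$ determines the size of the neighborhood.

\newpage
\appendix
\part*{Appendix}

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

Subtracting $v^*$ from $u$ and $v$ does not change $v-u$, so we may take $v^*=0$. Let $u^+:=u+\alpha\,\cC(v-u)$. In the unbiased case $\alpha^2(\omega+1)\le\alpha$, and so
\[
\E\|u^+\|^2\le\|u\|^2+2\alpha\langle u,v-u\rangle+\alpha\|v-u\|^2=(1-\alpha)\|u\|^2+\alpha\|v\|^2 .
\]
In the contraction case put $s:=\sqrt{1-\delta}$. The triangle inequality in $L^2$ gives $(\E\|u^+\|^2)^{1/2}\le s\|v-u\|+\|v\|\le s\|u\|+(1+s)\|v\|$. By Cauchy--Schwarz,
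\[
\E\|u^+\|^2\le\left(\frac{s^2}{1-A}+\frac{(1+s)^2}{B}\right)\big((1-A)\|u\|^2+B\|v\|^2\big).
\]
Since $(1+s)^2\le4-2\delta$, the first factor is at most $1-\frac{3\delta}{4-\delta}+\frac{\delta(8-4\delta)}{12-7\delta}$. This is at most $1$, because $(8-4\delta)(4-\delta)\le36-24\delta\le3(12-7\delta)$. \qed

\section{Proofs for \alg{BL1} and \alg{BL2}}

For a device $i\in S^k$, Lemma~\ref{lem:comp} gives
\begin{align}
\E_{\cQ}\|z_i^{k+1}-x^*\|^2&\le(1-\AM)\|z_i^k-x^*\|^2+\BM\cX^{k+1},\label{eq:z}\\
\E_{\cC}[\cH_i^{k+1}]&\le(1-A)\cH_i^k+BM_1^2\|\hat z_i^k-x^*\|^2 .\label{eq:L}
\end{align}
The first line uses Assumption~\ref{as:Q}, and the second uses Assumptions~\ref{as:C} and~\ref{as:f}. Each expectation is over the indicated compressor only.

\subsection{Proof of Lemma~\ref{lem:newton}}

Let $\mJ_i:=\int_0^1\nabla^2f_i(x^*+t(y_i^k-x^*))\,dt$. Then $\nabla f_i(y_i^k)=\nabla f_i(x^*)+\mJ_i(y_i^k-x^*)$ and $\|\mJ_i-\nabla^2f_i(x^*)\|\le\frac H2\|y_i^k-x^*\|$. Since $\sum_i\nabla f_i(x^*)=0$, the definition of $x^{k+1}$ becomes
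\begin{equation}\label{eq:identity}
\Big(\avg\mG_i^k\Big)(x^{k+1}-x^*)=\avg(\mG_i^k-\mJ_i)(y_i^k-x^*).
\end{equation}
Put $\mE_i:=\mH_i^k-\nabla^2f_i(x^*)=\sum_{jl}(\mL_i^k-\mL_i^*)_{jl}\mB_i^{jl}$. Then $\|\mE_i\|_\F^2\le\NB R^2\cH_i^k$, by Pythagoras for an orthogonal basis and by Cauchy--Schwarz in general.

For \alg{BL1}, the right side of \eqref{eq:identity} is $(\mG^k-\frac1n\sum_i\mJ_i)(y^k-x^*)$. The projection $[\cdot]_\mu$ is nonexpansive and fixes $\nabla^2f(x^*)$, so $\|\mG^k-\nabla^2f(x^*)\|\le\frac1n\sum_i\|\mE_i\|_\F$. As $\mG^k\succeq\mu\mI$,
\[
\mu^2\cX^{k+1}\le\Big(\avg\|\mE_i\|_\F+\frac H2\sqrt{\cY^k}\Big)^2\cY^k\le\Big(2\NB R^2\cH^k+\frac{H^2}2\cY^k\Big)\cY^k .
\]

For \alg{BL2}, the choice of $l_i^k$ ensures $\mG_i^k\succeq\nabla^2f_i(z_i^k)\succeq\mu\mI$. Cauchy--Schwarz in \eqref{eq:identity} then gives
\begin{equation}\label{eq:CS}
\mu^2\cX^{k+1}\le\Big(\avg\|\mG_i^k-\mJ_i\|^2\Big)\cY^k .
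\end{equation}
We have $\|[\mE_i]_s\|_\F\le\|\mE_i\|_\F$, and hence $l_i^k\le\|\mE_i\|_\F+H_1\|z_i^k-x^*\|$. It follows that
\[
\|\mG_i^k-\mJ_i\|\le2\|\mE_i\|_\F+H_1\|z_i^k-x^*\|+\tfrac H2\|y_i^k-x^*\|,
\]
so the bracket in \eqref{eq:CS} is at most $12\NB R^2\cH^k+3H_1^2\cZ^k+\frac34H^2\cY^k$. This proves \eqref{eq:newton}.

Each anchor $y_i^k$ is one of the points $z_i^0,\dots,z_i^k$. Under \eqref{eq:loc}, the bracket in \eqref{eq:newton} is therefore at most $ar_z+br_L=\AM/(4\BM)$, which is \eqref{eq:quarter}. \qed

\subsection{Proof of Theorem~\ref{th:linear}}

Write $Y_k:=\E[\cY^k]$, $Z_k:=\E[\cZ^k]$ and $T_k:=(1-\AM)Z_k+\frac{\AM}4Y_k$. The new model in \eqref{eq:z} replaces $z_i^k$ with probability $q$, and it replaces $y_i^k$ with probability $qp$. Averaging over $i$ and using \eqref{eq:quarter}, we obtain the recursion
\begin{equation}\label{eq:rec}
Z_{k+1}\le(1-q)Z_k+qT_k,\qquad Y_{k+1}\le(1-qp)Y_k+qpT_k .
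\end{equation}
Let $\sigma$ lie between $\sigma_-:=\frac{2p}{\AM}-2p\ge0$ and $\sigma_+:=\frac{2p}{\AM}-p$. These two bounds are equivalent to $(p+\sigma)(1-\AM)\le\sigma(1-\frac{\AM}2)$ and $(p+\sigma)\frac{\AM}4\le\frac p2$, respectively. Hence
\begin{align}
Y_{k+1}+\sigma Z_{k+1}&\le(1-qp)Y_k+(1-q)\sigma Z_k+q(p+\sigma)T_k\notag\\
&\le\Big(1-\frac{qp}2\Big)Y_k+\Big(1-\frac{q\AM}2\Big)\sigma Z_k\ \le\ \rho\,(Y_k+\sigma Z_k).\label{eq:sigma}
\end{align}
For \alg{BL1} we have $Y_k=\E\|w^{k+1}-x^*\|^2=pZ_k+(1-p)\E\|w^k-x^*\|^2$, also for $k=0$ since $w^0=z^0$. Thus $\E[\Phi^k]=\frac{\AM}{2p}(Y_k+\sigma_+Z_k)$, and \eqref{eq:sigma} proves the bound on $\Phi^k$ for \alg{BL1}.

Next let $U_k:=\max\{Z_k,Y_k/2\}$, so that $T_k\le(1-\frac{\AM}2)U_k$. By \eqref{eq:rec}, $Z_{k+1}\le(1-\frac{q\AM}2)U_k$ and $Y_{k+1}/2\le(1-\frac{qp}2)U_k$. Therefore $Z_k\le U_k\le\rho^kU_0=\rho^kZ_0$, which is the second claim.

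Adding a nonnegative multiple of this bound to the one from \eqref{eq:sigma} shows that $Y_k+\sigma Z_k\le\rho^k(Y_0+\sigma Z_0)$ for every $\sigma\ge\sigma_-$. This includes the weight $\frac{2p}{\AM}-2pq$ of \alg{BL2}. \qed

\subsection{Proof of Theorem~\ref{th:super}}

Now $y_i^k=z_i^k=x^k$. Since $\AM\le\BM$, inequality \eqref{eq:quarter} gives $\cX^{k+1}\le\cX^k/4$. In particular $\|\hat z_i^k-x^*\|^2\le\cX^k$ for both methods. By \eqref{eq:L} and $BM_1^2\le\lambda/4$,
\[
\E[\Psi^{k+1}]\le\E\Big[(1-A)\cH^k+\frac\lambda4\cX^k+\frac\lambda4\cX^k\Big]\le\theta\,\E[\Psi^k].
\]
Finally, \eqref{eq:newton} gives $\cX^{k+1}/\cX^k\le a\cX^k+b\cH^k\le\max\{a/\lambda,b\}\Psi^k$, and we take expectations. \qed

\subsection{Proof of Theorem~\ref{th:local}}

(i) Suppose that $\cX^t\le r_1$ for all $t\le k$. For such $t$, each coordinate of $z_i^t-x^*$ has modulus at most $\sqrt{r_1}$, so $\|z_i^t-x^*\|^2\le dr_1$. Each entry of $\mL_i^k-\mL_i^*$ then has modulus at most $M_2\sqrt{dr_1}$, so $\cH_i^k\le d^3M_2^2r_1\le\frac1{8bd}$. These are the claimed bounds in round $k$. By \eqref{eq:newton}, $\cX^{k+1}\le(adr_1+\frac1{8d})dr_1\le r_1/4$, which continues the induction.

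(ii) Suppose that the claimed bounds hold up to round $k$. Then \eqref{eq:loc} holds in round $k$ and $\cY^k\le r_2$, so $\BM\cX^{k+1}\le\AM r_2$ by \eqref{eq:quarter}. The compressors are deterministic, so for $i\in S^k$ inequalities \eqref{eq:z} and \eqref{eq:L} give in turn
\[
\|z_i^{k+1}-x^*\|^2\le(1-\AM)r_2+\AM r_2=r_2,\qquad \cH_i^{k+1}\le(1-A)\cH_i^k+A\,r_L .
\]
The other devices do not change, which completes the step for \alg{BL2}. For \alg{BL1} every device participates, and we average the last inequality over $i$. \qed

\section{Proof for \alg{BL3}}

We prove Theorem~\ref{th:BL3} by supplying a replacement for \eqref{eq:newton}. By definition $c\le m_{ijl}^k\le\Gamma$. The coefficient of $\mB_i^{jl}$ in \eqref{eq:G3} is at least $h^i(\nabla^2f_i(s_i^k))_{jl}$, and $\mB_i^{jl}\succeq0$. Hence $\mG_i^k\succeq\nabla^2f_i(s_i^k)\succeq\mu\mI$, and \eqref{eq:CS} applies.

Put $D:=\max_i\|s_i^k-x^*\|^2$ and $e:=\max_i\cH_i^k$. For the indices that attain the maximum in \eqref{eq:G3},
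\[
|\beta^k-1|=\frac{\big|\big(h^i(\nabla^2f_i(s_i^k))-\mL_i^k\big)_{jl}\big|}{m_{ijl}^k}\le\frac{M_2\sqrt D+\sqrt e}{c}.
\]
For every $i$, the matrix $\mG_i^k-\nabla^2f_i(x^*)$ has coefficients $(\mL_i^k-\mL_i^*)_{jl}+(\beta^k-1)m_{ijl}^k$. By Cauchy--Schwarz,
\[
\|\mG_i^k-\nabla^2f_i(x^*)\|^2\le d^2R^2\big(2e+2d^2\Gamma^2(\beta^k-1)^2\big)\le c_1D+c_2e .
\]
Combining this with $\|\mJ_i-\nabla^2f_i(x^*)\|\le\frac H2\|y_i^k-x^*\|$ in \eqref{eq:CS}, we get
\begin{equation}\label{eq:newton3}
\cX^{k+1}\le\Big(\frac{H^2}{2\mu^2}\cY^k+\frac{2c_1}{\mu^2}D+be\Big)\cY^k
\le\Big(a\max_{i,\ t\le k}\|z_i^t-x^*\|^2+b\max_i\cH_i^k\Big)\cY^k,
\end{equation}
because $y_i^k$ and $s_i^k$ are among $z_i^0,\dots,z_i^k$.

Under the stronger form of \eqref{eq:loc}, this implies \eqref{eq:quarter}. The proofs of Theorem~\ref{th:linear}, of the bound on $\Psi^k$ and of Theorem~\ref{th:local}(ii) use nothing else about $\mG_i^k$. In the proof of Theorem~\ref{th:local}(i), the second bound in \eqref{eq:newton3} takes the place of \eqref{eq:newton}.

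In the setting of Theorem~\ref{th:super} we have $\cY^k=\cX^k$, $D=\cX^{k'}$ and $e\le n\cH^k$. The bound on the ratio now follows from the first inequality in \eqref{eq:newton3}, since $\lambda\,\E[\cX^t]$ and $\E[\cH^t]$ are both at most $\theta^t\Psi^0$. \qed

\end{document}
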